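\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\def\A{\mathcal{A}}
\def\PP{\mathcal{P}}
\def\syx{\mathcal{S}_{Y|X}}
\def\var{{\rm var}}
\def\av{{\rm av}}

\title{Sharp Dimension Limits of Distance-Correlation Screening via Random-Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated random-partition sufficient dimension reduction splits $p$ covariates into blocks of size $r$. It keeps the blocks whose sample squared distance correlation with the response reaches $\delta=\kappa_1n^{-\kappa_2}$, where $0\le\kappa_2<1/2$. The existing theory treats the partition as given and allows $\log p=o(n^{(1-2\kappa_2)/3})$. We determine how far this range can be extended under the same signal conditions. For bounded variables with variances bounded away from zero, and with arbitrary dependence among the covariates, we prove three results. (1)~The signal conditions force $r=O(\delta^{-2})$. (2)~For a given partition, the worst-case limit of exact screening is $\log p\asymp n\delta$. (3)~For a uniformly random partition the limit is $\log p\asymp n\delta\sqrt r$, and no procedure can improve this order. The lower bounds hold whenever $\delta\sqrt r$ is below an absolute constant. Drawing the partition at random is therefore worth a factor of order $\sqrt r$, and at the largest block sizes it permits $\log p=o(n)$. For sub-Gaussian variables, (3) remains true up to a power of $\log n$.
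\end{abstract}

\section{Introduction}

When covariates far outnumber observations, sufficient dimension reduction (SDR) is usually preceded by screening. Let $Y\in\mathbb R$ be the response and let $X=(X_1,\ldots,X_p)^\top$ be the covariates. The target of SDR is the central subspace $\syx$, the smallest subspace with a basis $B$ such that $Y$ and $X$ are independent given $B^\top X$. The indices of the nonzero rows of $B$ form the active set $\A$. Once a small set containing $\A$ is found, a method such as sliced inverse regression (SIR, Li, 1991) can be run on it.

Hung and Huang (2019) proposed integrated random-partition SDR (iRP-SDR). The covariates are divided at random into blocks of size $r$, and the blocks are screened by distance correlation (DC, Sz\'ekely, Rizzo and Bakirov, 2007). SIR is applied to the retained blocks, and the results are averaged over partitions. The consistency of iRP-SDR rests on an exact screening statement, Theorem~2.2 of the arXiv version of their paper. It says that, for any given partition and signals of size $n^{-\kappa_2}$, precisely the blocks meeting $\A$ are retained when
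\begin{equation}\label{old}
\log p=o\big(n^{(1-2\kappa_2)/3}\big).
\end{equation}
The randomness of the partition plays no part in this statement, and the effect of $r$ is not tracked.

The range (\ref{old}) comes from Li, Zhong and Zhu (2012), who also gave $\log p=o(n^{1-2\kappa_2})$ for bounded variables. It is still the range used in recent work (Xu {\it et al.}, 2026). Ma, Ke and Ren (2022) modified the statistic to handle heavy tails, and Tian and Feng (2023) developed a sure screening theory for random subspace ensembles. Another branch of the literature studies the DC of a single long vector. Kong, Wang and Wahba (2015) showed that adjoining independent coordinates cannot increase distance covariance. Zhu {\it et al.} (2020) and Gao {\it et al.} (2021) approximated it by sums of squared covariances when the pairwise distances concentrate. Such concentration can fail for strongly dependent covariates. We know of no result in either branch that separates random blocks from prespecified ones in the admissible size of $p$.

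The aim of this work is to find the true limits of the screening step of iRP-SDR. Write $\delta=\kappa_1n^{-\kappa_2}$. For bounded variables with variances bounded below, and for $r$ up to a small multiple of its largest possible order $\delta^{-2}$, the worst-case limits are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Procedure & Critical order of $\log p$\\
\hline
DC screening of a given partition & $n\delta$\\
DC screening of a uniformly random partition & $n\delta\sqrt r$\\
Best possible procedure & $n\delta\sqrt r$\\
\hline
\end{tabular}
\end{center}
For example, with $\kappa_2=1/4$ and $r\asymp n^{1/2}$, the exponent $1/6$ in (\ref{old}) becomes $3/4$ for a given partition and $1$ for a random one.

The upper bound in the first row reflects the familiar degeneracy of distance covariance near independence, and serves as a benchmark. The main result is the second row. It cannot be proved by conditioning on the partition, because it is false for some partitions. Our proof writes the distance kernel of a block as an average of kernels of small sub-blocks. It then shows that no block of a random partition contains many disjoint sub-blocks that are strongly associated with $Y$ by chance. All proofs are in the Appendix.

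\section{Method: DC Screening of Given and Random Partitions}

\subsection{Conditions and admissible block sizes}

We observe $n\ge3$ independent copies of $(Y,X)$, whose law may depend on $n$. Throughout, $r\le n$, $r$ divides $p$, and $[p]=\{1,\ldots,p\}$. For $S\subset[p]$ with $|S|=r$, let
\[
\omega_S=\frac{{\rm dcov}^2(Y,X_S)}{{\rm dcov}(Y,Y)\,{\rm dcov}(X_S,X_S)}
\]
be the squared DC. Let $\widehat\omega_S$ be its value under the empirical law, with $0/0=0$. For a partition $\PP$ of $[p]$ into blocks of size $r$, define
\[
\widehat\A^{(\PP)}=\bigcup\{S\in\PP:\widehat\omega_S\ge\delta\},\qquad
\A^{(\PP)}=\bigcup\{S\in\PP:S\cap\A\ne\emptyset\}.
\]
Here $\delta=\kappa_1n^{-\kappa_2}$, with constants $\kappa_1>0$ and $0\le\kappa_2<1/2$. We call $\PP$ \emph{given} if it is deterministic. We call it \emph{random} if it is uniformly distributed and independent of the data, and probabilities then refer to both the data and $\PP$.

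The conditions are listed below, with $s_0,M_0,v_0$ fixed positive constants.
\begin{itemize}
\item[(C1)] $E\exp(2s_0W^2)\le M_0$ and $\var(W)\ge v_0$ for each $W\in\{Y,X_1,\ldots,X_p\}$.
\item[(C1$^*$)] $|W|\le M_0$ and $\var(W)\ge v_0$ for each $W\in\{Y,X_1,\ldots,X_p\}$.
\item[(C2)] $1\le|\A|\le p-r$, and $\omega_S\ge2\delta$ for every $S$ of size $r$ that meets $\A$.
\item[(C3)] $\omega_S=o(\delta)$ uniformly over all $S$ of size $r$ that are disjoint from $\A$.
\end{itemize}
Conditions (C1)--(C3) are those of Hung and Huang (2019), with two changes. We add a lower bound on the variances, which puts the coordinates of a block on a common scale. We also replace the finiteness of $\A$ by the requirement that both kinds of blocks exist. Condition (C1$^*$) is the bounded case of (C1). Nothing else is assumed about the dependence among the covariates.

\begin{thm}[influence of one covariate]\label{thm.infl}
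Assume (C1$^*$). There is a constant $C=C(M_0,v_0)$ such that
\[
|\omega_S-\omega_{S'}|\le C/\sqrt r
\]
whenever $S$ and $S'$ have size $r$ and differ in one index. If (C2)--(C3) also hold, then $r=O(\delta^{-2})$.
\end{thm}

Model (M1) in Section~\ref{sec.lower} attains both orders. Thus no pattern of dependence lets one covariate move the DC of a block by a larger order than is possible for independent covariates.

\subsection{Accuracy of the sample DC and exact screening}

The next result does not involve $\A$. It compares the sample and population DC over all blocks at once.

\begin{thm}[uniform accuracy]\label{thm.unif}
Assume (C1$^*$), and put
\[
\tau=\frac{\log p}{n}+\frac{\sqrt r\log n}{n}\ \ \mbox{for a given $\PP$},\qquad
\tau=\frac{\log p}{n\sqrt r}+\frac{\sqrt r\log n}{n}\ \ \mbox{for a random $\PP$}.
\]
There is a constant $C=C(M_0,v_0)$ such that, if $\sqrt r\,\tau\le1/C$, then with probability at least $1-C/n$,
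\begin{equation}\label{unif}
\big(\widehat\omega_S^{1/2}-\omega_S^{1/2}\big)^2\le C\tau\big(1+\sqrt r\,\omega_S\big)\quad\mbox{for all }S\in\PP.
\end{equation}
\end{thm}

In particular, among blocks independent of $Y$, the largest spurious value of $\widehat\omega_S$ is $O(\tau)$. Randomization divides the price of multiplicity by $\sqrt r$. This gives the following extension of (\ref{old}).

\begin{thm}[exact screening]\label{thm.screen}
Assume (C2)--(C3). Then $P\{\widehat\A^{(\PP)}=\A^{(\PP)}\}=1-O(1/n)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\PP$ is given, (C1$^*$) holds, and $\log p=o(n\delta)$;
\item[(b)] $\PP$ is random, (C1$^*$) holds, and $\log p=o(n\delta\sqrt r)$;
\item[(c)] $\PP$ is random, (C1) holds, and $\log p\le n\delta\sqrt r/(\log n)^{b_0}$, where $b_0$ is an absolute constant.
\end{itemize}
\end{thm}

\section{Lower Bounds}\label{sec.lower}

\subsection{Model settings}

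Let $c_0>0$ be the absolute constant fixed in Section~\ref{app.lower}. Assume $\delta\sqrt r\le c_0$, and put $\beta=(\delta\sqrt r/c_0)^{1/2}$. We consider two models with $Y\in\{-1,1\}$.
\begin{itemize}
\item[(M1)] The covariates are independent and uniform on $[-1,1]$, and $E(Y|X)=\beta X_j$. This law is denoted by $P_j$.
\item[(M2)] Fix a partition $\PP$, whose blocks are taken to be independent. In the block containing the index $1$, the covariates are independent and uniform on $[-1,1]$. Each other block has its own unobserved uniform sign $F$. Given $F$, its covariates are independent with density $(1+r^{-1/4}Fx)/2$ on $[-1,1]$. The response satisfies $E(Y|X)=\beta X_1$.
\end{itemize}
In both models $X$ has a positive density on the open cube, and $\syx$ is a coordinate axis.

\subsection{Limit for all procedures}

\begin{thm}[minimax lower bound]\label{thm.minimax}
Let $\delta\sqrt r\le c_0$. Every law $P_j$ in (M1) satisfies (C1$^*$), (C2) and (C3). If $\log p/(n\delta\sqrt r)\to\infty$, then every possibly randomized rule $\widehat{\mathcal M}\subset[p]$ satisfies
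\[
\frac1p\sum_{j=1}^pP_j\big\{j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p\big\}\to0.
\]
\end{thm}

Hence Theorem~\ref{thm.screen}(b) is optimal in order, and Theorem~\ref{thm.screen}(c) is optimal up to its logarithmic factor. The bound also applies to SDR methods that do no screening. For an estimated unit direction $\widehat b$, take $\widehat{\mathcal M}=\{j:\widehat b_j^2\ge p^{-1/2}\}$. The theorem shows that, for some sequence of laws $P_j$, the vector $\widehat b$ is asymptotically orthogonal to $\syx$ in probability.

\subsection{Limit for a given partition}

\begin{thm}[failure of a given partition]\label{thm.given}
Let $\delta\sqrt r\le c_0$. For every partition $\PP$, model (M2) satisfies (C1$^*$), (C2) and (C3). If $\log p/(n\delta)\to\infty$, then under this model $|\widehat\A^{(\PP)}|\ge p^{1-o(1)}$ with probability tending to one.
\end{thm}

The contrast is clearest when $n\delta\ll\log p\ll n\delta\sqrt r$. Under (M2), the partition $\PP$ retains far more than $n$ covariates, so SIR cannot be run. On the same data and with the same critical value, a random partition retains just the block containing the active covariate, with probability tending to one.

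\section{Characteristics of Random-Partition Screening}

We record three further features of the procedure.
\begin{itemize}
\item[(A1)] \emph{The guarantee survives integration.} In cases (b) and (c) of Theorem~\ref{thm.screen}, let $\pi_n$ be the fraction of all partitions for which exact screening fails on the observed data. Then $E\pi_n=O(1/n)$. The SIR kernel of one partition is $\sum_j\widehat\lambda_j\widehat\beta_j\widehat\beta_j^\top\widehat\Sigma$, where $0\le\widehat\lambda_j\le1$ and the $\widehat\beta_j$ are orthonormal for the sample covariance $\widehat\Sigma$. Set it to zero when SIR cannot be run. Each kernel is a contraction for the $\widehat\Sigma$-seminorm. The integrated kernel therefore differs by at most $2\pi_n=O_P(1/n)$, in the induced operator seminorm, from the kernel of an oracle who knows every $\A^{(\PP)}$. The accuracy of SIR on those blocks is a separate question, which we do not study.

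\item[(A2)] \emph{Grouping correlated covariates can be harmful.} The bad partition in (M2) is the one that clustering by population correlation would produce. Correlations of only $r^{-1/2}/3$ within blocks are enough to lose the whole factor $\sqrt r$.

\item[(A3)] \emph{No marginal signal is needed.} Condition (C2) becomes more demanding as $r$ grows, and in (M1) it amounts to a marginal signal of order $\delta\sqrt r$. This is not so in general. For $r\ge2$ and $\delta\sqrt r\le1/80$, Section~\ref{app.ex} gives a law satisfying (C1$^*$), (C2) and (C3) in which every $X_j$ is independent of $Y$. With $r\asymp\delta^{-2}$, a random partition screens this law exactly for all $\log p=o(n)$.
\end{itemize}

\section{Discussion}

In iRP-SDR, random partitions were introduced because no natural grouping of the covariates is known in advance. Our results give a second reason to use them. Under (C1$^*$), (C2) and (C3), they make DC screening minimax optimal in order for every $r\le c_0^2\delta^{-2}$, whereas any given partition loses a factor $\sqrt r$ in the worst case. An analysis that conditions on an arbitrary partition must stop at $\log p\asymp n^{1-\kappa_2}$.

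We have not determined the constants in the thresholds, or the exact logarithmic loss under (C1). The critical value $\delta$ is taken as known, as in the original theory. It would be of interest to learn which other measures of block association gain as much from randomization.

\section*{References}
\begin{description}
\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20, 335--402.
\item Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. \emph{The Annals of Statistics}, 49, 1999--2020.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Hung, H. and Huang, S.-Y. (2019). Sufficient dimension reduction via random-partitions for the large-$p$-small-$n$ problem. \emph{Biometrics}, 75, 245--255. arXiv:1703.07246.
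\item Kong, J., Wang, S. and Wahba, G. (2015). Using distance covariance for improved variable selection with application to learning genetic risk models. \emph{Statistics in Medicine}, 34, 1708--1720.
\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86, 316--327.
\item Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. \emph{Journal of the American Statistical Association}, 107, 1129--1139.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{The Annals of Probability}, 41, 3284--3305.
\item Ma, T., Ke, H. and Ren, Z. (2022). Robust distance correlation for variable screening. arXiv:2212.13292.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society}, 44, 522--536.
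\item Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{The Annals of Statistics}, 35, 2769--2794.
\item Tian, Y. and Feng, Y. (2023). RaSE: a variable screening framework via random subspace ensembles. \emph{Journal of the American Statistical Association}, 118, 457--468.
\item Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 264--280.
\item Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\item Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{The Annals of Statistics}, 48, 3366--3394.
\end{description}

\appendix
\section{Appendix: Proofs}

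\subsection{Conventions}

DC is unchanged when all variables are multiplied by one positive constant. In Sections~\ref{app.geom}--\ref{app.unif} we may therefore assume that $Y$ and all $X_j$ lie in $[-1/2,1/2]$ and have variance at least $v>0$. From here on, $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cv^{-C}b$. This polynomial dependence on $1/v$ is needed for Theorem~\ref{thm.screen}(c). We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Hilbert space and Hilbert--Schmidt norms.

We use the standard Hilbert space form of DC (Schoenberg, 1938; Lyons, 2013). On each Euclidean space there is a Hilbert space valued map $\phi$ with $\|\phi(z)-\phi(z')\|^2=2|z-z'|$. For a pair $(Z,Y)$, let $V$ be the covariance operator of $\phi(Z)$, and let $\Theta$ be the cross-covariance operator of $\phi(Z)$ and $\phi(Y)$. The kernel
\[
k(z,z')=\langle\phi(z)-E\phi(Z),\,\phi(z')-E\phi(Z)\rangle
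\]
is the doubly centered version of $-|z-z'|$. Define $\ell$ in the same way for $Y$. With $(Z',Y')$ an independent copy,
\[
{\rm dcov}^2(Y,Z)=\|\Theta\|^2=E\{k(Z,Z')\ell(Y,Y')\},\qquad
\sigma:={\rm dcov}(Z,Z)=\|V\|=\|k\|_{L^2}.
\]
Thus $\omega=\|\Theta\|^2/(\sigma\sigma_Y)$, where $\sigma_Y=\|\ell\|_{L^2}$. Double centering is an orthogonal projection in $L^2$. A subscript $S$ refers to $Z=X_S$, and a hat refers to the empirical law.

\subsection{Near pairs and proof of Theorem~\ref{thm.infl}}\label{app.geom}

Call a pair $z,z'\in\mathbb R^r$ \emph{near} if $|z-z'|^2\le vr/8$, and \emph{far} otherwise. Under strong dependence, near pairs may be common. The following lemma shows that the denominator of the DC is then large.

\begin{lem}\label{lem.near}
Let $Z\in[-1/2,1/2]^r$ have covariance matrix $\Sigma$ with ${\rm tr}\,\Sigma\ge vr/2$. Then
\[
\sigma\gtrsim1\qquad\mbox{and}\qquad P\{(Z,Z')\mbox{ is near}\}\lesssim\sigma^2/r.
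\]
\end{lem}

\begin{proof}
Translate $Z$ to have mean zero. Put $U=|Z|^2/r\in[0,1]$, $U'=|Z'|^2/r$ and $\rho=Z^\top Z'/r$. We have
\[
|x|=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\lambda|x|^2}}{\lambda^{3/2}}\,d\lambda,\qquad
e^{-\lambda|Z-Z'|^2/r}=e^{-\lambda U}e^{-\lambda U'}\sum_{m\ge0}\frac{(2\lambda\rho)^m}{m!}.
\]
Every power of $\rho$ is a positive semidefinite kernel. Let $g=g(Z)$ be bounded with mean zero. Keeping only $m=0,1$ and $\lambda\in[1,2]$ gives
\begin{equation}\label{form}
E\{g(Z)g(Z')k(Z,Z')\}\ge c\sqrt r\int_1^2\Big[\{E(ge^{-\lambda U})\}^2+\frac1r|E(ge^{-\lambda U}Z)|^2\Big]d\lambda.
\end{equation}

First take $g=U-EU$. The left side is at most $\sigma\var(U)$, and $|{\rm cov}(U,e^{-\lambda U})|\ge e^{-2}\var(U)$. Hence $\sigma\ge c\sqrt r\,\var(U)$.

Next take $g=Z_j$ and sum over $j$. The left side becomes $E(kZ^\top Z')\le\sigma\|\Sigma\|_F$. Since $E(e^{-\lambda U}ZZ^\top)\succeq e^{-2}\Sigma\succeq0$, the right side is at least $c\|\Sigma\|_F^2/\sqrt r$. Hence
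\[
\sigma\ge c\|\Sigma\|_F/\sqrt r\ge c\,{\rm tr}\,\Sigma/r\ge cv/2.
\]

Finally, $|Z-Z'|^2/r=U+U'-2\rho$. For a near pair, either both $U$ and $U'$ are at most $v/4$, or $\rho>v/16$. We have $EU\ge v/2$ and $E\rho^2=\|\Sigma\|_F^2/r^2$. By independence and Chebyshev's inequality,
\[
P\{(Z,Z')\mbox{ is near}\}\le\Big\{\frac{16\var(U)}{v^2}\Big\}^2+\frac{256\|\Sigma\|_F^2}{v^2r^2}\lesssim\frac{\sigma^2}r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.infl}]
Let $d_S=|X_S-X_S'|$, with $X'$ an independent copy of $X$. Since $|d_S^2-d_{S'}^2|\le1$, we have $|d_S-d_{S'}|\le\min(1,1/d_S)$. Separating near and far pairs and using Lemma~\ref{lem.near},
\[
\|k_S-k_{S'}\|_{L^2}\le\|d_S-d_{S'}\|_{L^2}\lesssim\sigma_S/\sqrt r.
\]
The unit vectors $k_S/\sigma_S$ and $k_{S'}/\sigma_{S'}$ are thus at distance at most $2\|k_S-k_{S'}\|_{L^2}/\sigma_S\lesssim r^{-1/2}$. Taking inner products with $\ell/\sigma_Y$ proves the first claim. For the second, take $S$ disjoint from $\A$ and replace one of its indices by an active one. This gives $\{2-o(1)\}\delta\lesssim r^{-1/2}$.
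\end{proof}

\subsection{Sub-blocks of a random partition}

This is the only step that uses the randomness of $\PP$. Put $t=\log p+r\log n$. Part (a) below adapts Hoeffding's (1963) representation of a $U$-statistic through disjoint groups. Part (b) uses the usual greedy comparison of fractional and integral matchings.

\begin{lem}\label{lem.sub}
Let $\zeta(T,T')\ge0$ be random variables indexed by pairs of multisets from $[p]$, each of size at most $r$, with $T$ nonempty. Suppose that $Ee^{\zeta(T,T')}\le2$ for each pair, and that the random partition $\PP$ is independent of this family. Then the following holds with probability at least $1-2/n$.

Let $S\in\PP$, $1\le m\le r$ and $0\le m'\le m$ be arbitrary. Let $E_*$ denote the average over independent uniform draws $j_1,\ldots,j_{m+m'}$ from $S$, of which the first $m$ form $T$ and the rest form $T'$. Then
\begin{itemize}
\item[(a)] $E_*\zeta(T,T')\le Cmt/r$;
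\item[(b)] $E_*\{w\,\zeta(T,T')\}\le Cm^2\eta t/r$ for every function $w\ge0$ of the draws and every $\eta$ such that $E_*(w\,|\,j_l=j)\le\eta$ for all $l$ and $j\in S$.
\end{itemize}
\end{lem}

\begin{proof}
Call a pair of multisets from $[r]$, with the same size restrictions, a \emph{pattern}. Its support is the set of positions that occur in it. For $J\in[p]^r$ and a pattern $\alpha$, let $J^\alpha$ be obtained by replacing each position $a$ by $J_a$.

There are at most $r^h(r+1)^{2h}\le n^{4h}$ patterns with support size $h$. By Markov's inequality, outside an event of probability $\sum_{h\ge1}2n^{-2h}\le1/n$, every pattern satisfies
\[
p^{-r}\sum_{J\in[p]^r}e^{\zeta(J^\alpha)}\le n^{6|{\rm supp}\,\alpha|}.
\]
Condition on values of $\zeta$ with this property. Let $\mathcal F$ be a family of patterns with disjoint supports. If $J$ is uniform on $[p]^r$, the variables $\zeta(J^\alpha)$, $\alpha\in\mathcal F$, are independent. So $\exp\{\sum_{\alpha\in\mathcal F}\zeta(J^\alpha)\}$ has mean at most $n^{6r}$.

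Generate $\PP$ by cutting a uniform permutation into pieces. Each block is then a uniform tuple of distinct indices, with density at most $r^r/r!\le n^r$ relative to $J$. A family $\mathcal F$ is specified by giving each position a label and two multiplicities, so there are at most $(r+1)^{3r}\le n^{4r}$ families. Take a union bound over blocks and families. Except with probability $pn^{11r}e^{-12t}\le1/n$, every block $S$ satisfies
\begin{equation}\label{disj}
\sum_l\zeta(T_l,T_l')\le12t
\end{equation}
for all collections of pairs $(T_l,T_l')$ from $S$ with disjoint supports. Both claims follow deterministically from (\ref{disj}).

(a) Put $b=\max(1,\lfloor r/(2m)\rfloor)\ge r/(4m)$. Given the draws, choose permutations $\pi_1,\ldots,\pi_b$ of $S$ that send their support to disjoint sets. Let $\pi$ be an independent uniform permutation of $S$. For each $l$, the image of the draws under $\pi\pi_l$ has the original distribution, and the $b$ images have disjoint supports. Hence $bE_*\zeta\le12t$.

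(b) Select a tuple in $S^{m+m'}$ with the largest $\zeta$, discard all tuples that share an index with it, and repeat until none is left. The tuples discarded in one step have $\zeta$ no larger than the selected one. Each has one of at most $2m$ indices in one of at most $2m$ places, so their total weight $E_*(w1_{\rm discarded})$ is at most $(2m)^2\eta/r$. The selected tuples have disjoint supports, and (\ref{disj}) applies to them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.unif}}\label{app.unif}

We assume $\sqrt r\,\tau\le v^C/C$ for a sufficiently large $C$. We prove (\ref{unif}), with $\lesssim$ in place of $\le C$, outside an event of probability $C/n$.

\medskip\noindent\emph{Step 1: one block.}
By the bounded differences inequality (McDiarmid, 1989), the mean of $n$ independent copies of a Hilbert space vector of norm at most $b$ is within $Cb(\log n/n)^{1/2}$ of its expectation, with probability at least $1-n^{-2}$. The centered features of $X_S$ and $Y$ have squared norms at most $2\sqrt r$ and $2$. Apply the inequality to these features and their tensor products. For each fixed $S$, with probability at least $1-Cn^{-2}$,
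\begin{equation}\label{one}
\Delta_S:=\|\widehat\Theta_S-\Theta_S\|^2+r^{-1/2}\|\widehat V_S-V_S\|^2\le C\sqrt r\,\frac{\log n}n\le C\tau.
\end{equation}
In the same way, $|\widehat\sigma_Y-\sigma_Y|^2\le C\log n/n$.

\medskip\noindent\emph{Step 2: symmetrization.}
We use a second sample, as in Vapnik and Chervonenkis (1971). Take $2n$ independent observations and independent uniform signs $\varepsilon_1,\ldots,\varepsilon_n$, and put $\varepsilon_{n+i}=-\varepsilon_i$. The observations with $\varepsilon_i=1$ form the actual sample. The others form an independent sample, whose operators are denoted by $\widehat\Theta'$ and $\widehat V'$. A bar on $V$ or $\sigma$ refers to the pooled empirical law.

Since $\log(pn)\le n\sqrt r\,\tau$, Hoeffding's inequality shows that all $p$ covariates have pooled and sample variances at least $v/2$, except with probability $C/n$. On this event Lemma~\ref{lem.near} applies to the pooled law of every block.

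Fix a block, with pooled observations $Z_1,\ldots,Z_{2n}$. Let $a_i$ and $b_i$ be $\phi(Z_i)$ and $\phi(Y_i)$ centered at their pooled means. Let $\Gamma$ and $\Gamma_Y$ be their Gram matrices, and put $u=(2n)^{-1}\sum_i\varepsilon_ia_i$. The two samples have opposite means of $a_i$, namely $\pm u$, and likewise of $b_i$. Therefore
\[
\widehat\Theta-\widehat\Theta'=\frac1n\sum_i\varepsilon_ia_i\otimes b_i,\quad
\widehat V-\widehat V'=\frac1n\sum_i\varepsilon_ia_i\otimes a_i,\quad
\bar V=\frac{\widehat V+\widehat V'}2+u\otimes u.
\]
Let $\circ$ denote the entrywise product, and put $q(L)=n^{-2}\varepsilon^\top(\Gamma\circ L)\varepsilon$. Then
\[
q(\Gamma_Y)=\|\widehat\Theta-\widehat\Theta'\|^2,\qquad
q({\bf 1}{\bf 1}^\top)=4\|u\|^2,\qquad
q(r^{-1/2}\Gamma)=r^{-1/2}\|\widehat V-\widehat V'\|^2.
\]
All three matrices $L$ have entries in $[-2,2]$. We claim that, except with probability $C/n$,
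\begin{equation}\label{claim}
q(L)\lesssim\bar\sigma_S\,\tau\quad\mbox{for these three $L$ and all }S\in\PP.
\end{equation}

For a symmetric $2n\times2n$ matrix $M$, define
\[
\|M\|_\av=\frac{\|M\|_F}{2n},\qquad
Q(M)=n^{-2}\{\varepsilon^\top M\varepsilon-E_\varepsilon(\varepsilon^\top M\varepsilon)\}.
\]
The map $Q$ is linear. For fixed $M$, the variable $Q(M)$ is a polynomial of degree two in $\varepsilon_1,\ldots,\varepsilon_n$, with $L^2$ norm at most $C\|M\|_\av/n$. Such a polynomial satisfies $\|Q\|_{L^s}\le(s-1)\|Q\|_{L^2}$ for $s\ge2$ (Bonami, 1970). Hence, for a small absolute $c$ and with $0/0=0$,
\begin{equation}\label{chaos}
\zeta[M]:=cn|Q(M)|/\|M\|_\av\quad\mbox{satisfies}\quad E_\varepsilon e^{\zeta[M]}\le2.
\end{equation}
Only $4n$ entries contribute to $E_\varepsilon q(L)$, so $E_\varepsilon q(L)\le C\sqrt r/n\lesssim\bar\sigma\tau$. It remains to bound $Q(\Gamma\circ L)$.

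For a given partition, note that $\|\Gamma\circ L\|_\av\le2\|\Gamma\|_\av=2\bar\sigma$. By (\ref{chaos}) and a union bound, $|Q(\Gamma\circ L)|\le C\bar\sigma\log(pn)/n$ for all blocks, except with probability $C/n$. This proves (\ref{claim}) in that case.

\medskip\noindent\emph{Step 3: proof of (\ref{claim}) for a random partition.}
Now $\tau=t/(n\sqrt r)$. For $x\in[0,1]$, the binomial series gives
\[
1-\sqrt{1-x}=\sum_{m\ge1}c_mx^m,\qquad 0<c_m\le m^{-3/2},\qquad\sum_mc_m=1.
\]
Let $N_m$ be the matrix with entries $(1-|Z_i-Z_{i'}|^2/r)^m$, and put $N_*=\sum_{m>r}c_mN_m$. A tilde denotes double centering of a matrix. It does not increase $\|\cdot\|_\av$, and it turns entries in $[0,1]$ into entries in $[-2,2]$. We have
\begin{equation}\label{expand}
\Gamma=\sqrt r\,\Big(\sum_{m\le r}c_m\widetilde N_m+\widetilde N_*\Big).
\end{equation}
For a multiset $T=\{j_1,\ldots,j_m\}$ from $[p]$, let $G_T$ be the matrix with entries
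\[
\prod_{l=1}^m\{1-(X_{ij_l}-X_{i'j_l})^2\}\in[0,1].
\]
It involves only the covariates in $T$. In the notation of Lemma~\ref{lem.sub}, $N_m=E_*G_T$.

Let $I_{\rm near}$ and $I_{\rm far}$ be the indicator matrices of the near and far pairs $(Z_i,Z_{i'})$. Lemma~\ref{lem.near} gives $\|I_{\rm near}\|_\av\lesssim\bar\sigma/\sqrt r$. With $w=\|G_T\circ I_{\rm far}\|_\av$, we get
\begin{equation}\label{GT}
\|G_T\|_\av\lesssim\bar\sigma/\sqrt r+w.
\end{equation}
For a far pair, each factor of $G_T$ lies in $[0,1]$ and has $E_*$-mean at most $1-v/8$. Conditioning on any one draw leaves at least $m-1$ independent factors. Hence
\[
E_*(w\,|\,j_l=j)\le\{E_*(w^2\,|\,j_l=j)\}^{1/2}\le\eta_m:=(1-v/8)^{(m-1)/2}.
\]

If $L=\Gamma_Y$ or $L={\bf 1}{\bf 1}^\top$, apply Lemma~\ref{lem.sub} to $\zeta(T,T')=\zeta[\widetilde G_T\circ L]$. For the third choice of $L$, apply it to $\zeta(T,T')=\zeta[\widetilde G_T\circ\widetilde G_{T'}]$. By (\ref{chaos}), these families satisfy its hypotheses. In each case the matrix in brackets has $\|\cdot\|_\av$ at most $2\|G_T\|_\av$. We now use the linearity of $Q$, and treat the two terms of (\ref{GT}) by parts (a) and (b) of the lemma. This shows that $|Q(\widetilde N_m\circ L)|$ in the first two cases, and $|Q(\widetilde N_m\circ\widetilde N_{m'})|$ for $m'\le m\le r$ in the third, are
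\[
\lesssim B_m:=\frac t{nr}\Big(\frac{m\bar\sigma}{\sqrt r}+m^2\eta_m\Big).
\]

Insert (\ref{expand}) into $\Gamma\circ L$, in both factors in the third case. Since $\sum_{m'}c_{m'}=1$, the terms not involving $N_*$ contribute to $|Q(\Gamma\circ L)|$ an amount
\[
\lesssim\sqrt r\sum_{m\le r}c_mB_m
\le\tau\Big(\frac{\bar\sigma}{\sqrt r}\sum_{m\le r}m^{-1/2}+\sum_{m\ge1}m^{1/2}\eta_m\Big)\lesssim\bar\sigma\tau.
\]
The remaining terms form the matrix $M_*=\sqrt r\,\widetilde N_*\circ L_*$. Here $L_*=L$ in the first two cases and $L_*=2L-\widetilde N_*$ in the third, so its entries are bounded by $6$ in absolute value. Entrywise, $0\le N_*\le2r^{-1/2}N_r$. Thus
\[
\|M_*\|_\av\le C\|N_r\|_\av\le C\{\|I_{\rm near}\|_\av+(1-v/8)^r\}\lesssim\bar\sigma/\sqrt r.
\]
This norm is small enough for a direct union bound. Conditionally on $\PP$, (\ref{chaos}) gives $\zeta[M_*]\le2t$ for all blocks, except with probability $C/n$. Then $|Q(M_*)|\lesssim\bar\sigma\tau$, and (\ref{claim}) is proved.

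\medskip\noindent\emph{Step 4: conclusion, for both kinds of partition.}
Let $S$ be the first block that maximizes $\Delta_S/\sigma_S$. It is independent of the second sample. So (\ref{one}) holds for the second sample at this $S$, except with probability $Cn^{-2}$. The formula for $\bar V$ gives
\[
\bar\sigma\le\sigma+\|\widehat V'-V\|+\tfrac12\|\widehat V-\widehat V'\|+\|u\|^2.
\]
By (\ref{one}) and (\ref{claim}), the last three terms together are $\lesssim(\sqrt r\,\tau)^{1/2}(1+\bar\sigma)$. By the assumption on $\tau$, they are at most $(1+\bar\sigma)/2$. Hence $\bar\sigma\le2\sigma+1\lesssim\sigma$.

The triangle inequality, (\ref{one}) and (\ref{claim}) now give $\Delta_S\lesssim\sigma_S\tau$. By the choice of $S$, this holds for every block. Since $\sigma_S\gtrsim1$ and $\sigma_Y\gtrsim1$, we obtain
\[
\frac{\|\widehat\Theta_S-\Theta_S\|}{(\sigma_S\sigma_Y)^{1/2}}\lesssim\tau^{1/2},\qquad
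\Big|\frac{\widehat\sigma_S}{\sigma_S}-1\Big|+\Big|\frac{\widehat\sigma_Y}{\sigma_Y}-1\Big|\lesssim(\sqrt r\,\tau)^{1/2}.
\]
Substituting into $\widehat\omega_S^{1/2}=\|\widehat\Theta_S\|/(\widehat\sigma_S\widehat\sigma_Y)^{1/2}$ proves (\ref{unif}).\qed

\subsection{Proof of Theorem~\ref{thm.screen}}

\emph{Cases (a) and (b).} Theorem~\ref{thm.infl} gives $\delta\sqrt r=O(1)$. Since $\kappa_2<1/2$,
\begin{equation}\label{small}
\frac{\sqrt r\log n}{n\delta}=\delta\sqrt r\cdot\frac{\log n}{n\delta^2}\to0.
\end{equation}
So $\tau=o(\delta)$ and $\sqrt r\,\tau\to0$ in both cases. By Theorem~\ref{thm.unif}, with probability $1-O(1/n)$,
\begin{equation}\label{goal}
\widehat\omega_S^{1/2}=\{1+o(1)\}\omega_S^{1/2}+o(\delta^{1/2})\quad\mbox{uniformly over }S\in\PP.
\end{equation}
Conditions (C2)--(C3) then give exact screening.

\medskip\noindent\emph{Case (c).} Put $\Lambda^2=10\log n/s_0$ and $W_j=X_j/(2\Lambda)$. Let $Z_j$ be $W_j$ clipped to $[-1/2,1/2]$, and put $R_j=W_j-Z_j$. Rescale and clip $Y$ in the same way. Since $E(e^{s_0X_j^2};|X_j|>\Lambda)\le M_0n^{-10}$, we have
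\begin{equation}\label{clip}
ER_j^2+E(e^{|R_j|}-1)=O(n^{-10}),
\end{equation}
and likewise for $Y$. For large $n$ the clipped variables have variance at least $v=v_0/(8\Lambda^2)$. The symbol $\lesssim$ now hides a constant times a fixed absolute power of $\log n$.

Clipping changes $k_S$ in $L^2$ by at most $2(E|R_S|^2)^{1/2}=O(n^{-9/2})$, and the same bound holds for $\ell$. By Lemma~\ref{lem.near} and the unit vector argument of Section~\ref{app.geom}, it changes each $\omega_S$ by $O(n^{-4})$. The proof of Theorem~\ref{thm.infl} therefore gives $\delta\sqrt r\lesssim1$, and (\ref{small}) still tends to zero at a polynomial rate. It follows that $\tau/\delta$ and $\sqrt r\,\tau$ are both $\lesssim(\log n)^{-b_0}$. For a large enough absolute $b_0$, Section~\ref{app.unif} yields (\ref{goal}) for the clipped sample.

It remains to undo the clipping. With probability $1-O(1/n)$ no observed response is clipped. Since $p$ may be exponentially large, the same cannot be said of the covariates. Apply Lemma~\ref{lem.sub}(a) with $m=1$, $m'=0$ and $\zeta(\{j\},\emptyset)=\sum_{i\le n}|R_{ij}|$, all other $\zeta$ being zero. Its hypothesis holds by (\ref{clip}). With probability at least $1-2/n$, every block then has
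\[
\mu:=\frac1n\sum_{i\le n}|R_i|\le Ct/n=C\sqrt r\,\tau,
\]
where $W_i,Z_i,R_i\in\mathbb R^r$ now denote the observations of that block.

Put $\chi_i=\phi(W_i)-\phi(Z_i)$, so that $\|\chi_i\|^2=2|R_i|$. Polarization gives
\[
D_{ii'}:=\langle\chi_i,\chi_{i'}\rangle=|W_i-Z_{i'}|+|Z_i-W_{i'}|-|W_i-W_{i'}|-|Z_i-Z_{i'}|.
\]
The triangle inequality gives $|D_{ii'}|\le2\min(|R_i|,|R_{i'}|)$. With $d=|Z_i-Z_{i'}|$, we also have $|D_{ii'}|\le8|R_i||R_{i'}|/d$. If $\max(|R_i|,|R_{i'}|)>d/4$, this follows from the first bound. Otherwise $D_{ii'}$ is a mixed second difference of the Euclidean norm over a parallelogram on which its Hessian has norm at most $2/d$.

Use the first bound and Cauchy--Schwarz on near pairs, and the second bound on far pairs. Let $\widehat q$ be the fraction of near pairs. Lemma~\ref{lem.near}, applied to the clipped sample, gives
\[
\|\widehat\Theta_W-\widehat\Theta_Z\|^2\le\frac2{n^2}\sum_{i,i'}|D_{ii'}|
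\lesssim\widehat q^{1/2}\mu+\frac{\mu^2}{\sqrt r}\lesssim\widehat\sigma_Z\,\tau.
\]
Moreover, $\widehat\sigma^{1/2}$ is the Schatten 4-norm of the operator whose columns are the centered features divided by $\sqrt n$. This norm is dominated by the Hilbert--Schmidt norm, so
\[
|\widehat\sigma_W^{1/2}-\widehat\sigma_Z^{1/2}|\le\Big(\frac1n\sum_i\|\chi_i\|^2\Big)^{1/2}=(2\mu)^{1/2}.
\]
Since $\widehat\sigma_Z\gtrsim1$, the last two displays transfer (\ref{goal}) to the original sample when $b_0$ is large enough.\qed

\subsection{Proofs of Theorems~\ref{thm.minimax} and~\ref{thm.given}}\label{app.lower}

\emph{The conditions.} Put $\theta=r^{-1/4}$. In both models each $X_j$ is uniform on $[-1,1]$, the squares $X_j^2$ are independent, and distinct covariates have covariance $0$ or $\theta^2/9$. Fix any $S$ of size $r$, and use the notation of Lemma~\ref{lem.near} with $Z=X_S$. Then $\var(U)\le1/r$ and $E\rho^2\le2/r$. For $d=|Z-Z'|$, this gives $\var(d^2)\le Cr$, while $Ed^2=2r/3$. Hence
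\[
\sigma_S^2\le E\{d-(Ed^2)^{1/2}\}^2\le\var(d^2)/Ed^2\le C.
\]
If $Y$ is a uniform sign, then $\ell(y,y')=yy'$ and $\sigma_Y=1$. Inequality (\ref{form}) holds for any bounded $Z$. With $g=E(Y|Z)$, it gives
\begin{equation}\label{low}
\omega_S\ge\frac c{\sqrt r}\int_1^2|E(Ye^{-\lambda U}X_S)|^2\,d\lambda.
\end{equation}

We use (\ref{low}) in two situations, noting that $E(X_j^2e^{-\lambda U})\ge e^{-2}/3$.
\begin{itemize}
\item[(i)] Suppose $E(Y|X)=\beta X_j$ with $j\in S$. The $j$-th coordinate of the vector in (\ref{low}) is $\beta E(X_j^2e^{-\lambda U})$.
\item[(ii)] Suppose $S$ is a block of (M2) with sign $F$, and $Y$ is instead generated so that $E(Y|F,X_S)=\gamma F$. Given $F$ and all the absolute values, $X_j$ has mean $\theta FX_j^2$. So each of the $r$ coordinates is $\gamma\theta E(X_j^2e^{-\lambda U})$.
\end{itemize}
There is thus an absolute $c_0>0$ such that $\omega_S\ge2c_0\beta^2/\sqrt r$ in (i) and $\omega_S\ge2c_0\gamma^2$ in (ii). This is the constant of Section~\ref{sec.lower}. By (i) and the choice of $\beta$, both models satisfy (C2). The inactive covariates are jointly independent of $Y$, which gives (C3). Condition (C1$^*$) is clear.

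We also use the following standard form of Fano's inequality. For laws $P,P_0$ and an event $\mathcal E$, data processing for the Kullback--Leibler divergence gives
\begin{equation}\label{fano}
P(\mathcal E)\log\{1/P_0(\mathcal E)\}\le{\rm KL}(P\|P_0)+\log2.
\end{equation}
A sign with mean $a$ has divergence at most $a^2$ from a uniform sign.

\begin{proof}[Proof of Theorem~\ref{thm.minimax}]
Let $J$ be uniform on $[p]$. Under $P$, draw the sample from $P_J$. Under $P_0$, draw it independently of $J$ from (M1) with $\beta$ replaced by $0$. Then ${\rm KL}(P\|P_0)\le n\beta^2$. The event $\mathcal E=\{J\in\widehat{\mathcal M},\,|\widehat{\mathcal M}|\le\sqrt p\}$ has $P_0(\mathcal E)\le p^{-1/2}$. By (\ref{fano}),
\[
P(\mathcal E)\le\frac{2(n\delta\sqrt r/c_0+\log2)}{\log p}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.given}]
Fix an inactive block $S\in\PP$, and let $\mathcal E=\{\widehat\omega_S\ge\delta\}$. Let $P_0$ be the law of the sample of $(Y,X_S)$ under (M2). Let $P$ be its law in situation (ii), with $\gamma^2=\delta/c_0\le1$. Under $P$ we have $\omega_S\ge2\delta$. Theorem~\ref{thm.unif} for this single block, together with (\ref{small}), gives $P(\mathcal E)\to1$.

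The vector ${\bf Y}$ of responses has the same law under $P$ and $P_0$. With probability tending to one it satisfies $P(\mathcal E|{\bf Y})\ge1/2$. Given ${\bf Y}$, the two laws differ only in the means of the $n$ unobserved signs, which are $\gamma Y_i$ and $0$. Their divergence is therefore at most $n\gamma^2$. For such ${\bf Y}$, (\ref{fano}) gives
\[
P_0(\mathcal E|{\bf Y})\ge\tfrac14e^{-2n\delta/c_0}=p^{-o(1)}.
\]
Under (M2), the $p/r-1$ inactive blocks are independent and identically distributed given ${\bf Y}$. Also $\log r\le\log n=o(\log p)$. The number of retained inactive blocks is thus conditionally binomial with mean at least $p^{1-o(1)}$. It exceeds half of its mean with probability tending to one.
\end{proof}

\subsection{The example in (A3)}\label{app.ex}

Let $\xi_1,\xi_2$ be independent uniform signs, and put $Y=\xi_1\xi_2$. Let $\xi_3$ equal $\xi_1$ or $\xi_2$ according to an independent fair coin. Set $X_1=\xi_1$, $X_2=\xi_2$, and $X_j=\xi_3$ for $j\ge3$. Then $Y$ is independent of each $X_j$, and of the whole vector $(X_j)_{j\ge3}$.

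Expand $-|X_S-X_S'|$ as a multilinear polynomial in the three signs $\xi_l\xi_l'$. Its nonconstant coefficients are nonnegative, because $-|z-z'|$ is conditionally positive semidefinite. The monomial $\prod_{l\in I}\xi_l\xi_l'$ contributes its coefficient times $\{E(Y\prod_{l\in I}\xi_l)\}^2$ to ${\rm dcov}^2(Y,X_S)$.

If $S$ contains $1$ but not $2$, the coefficient for $I=\{1,3\}$ is $(1+\sqrt{r-1}-\sqrt r)/2>1/4$, and $E(Y\xi_1\xi_3)=1/2$. The case with $1$ and $2$ exchanged is the same. If $S$ contains both, the coefficient for $I=\{1,2\}$ is at least $(2-\sqrt2)/4$, and $E(Y\xi_1\xi_2)=1$. In all these cases ${\rm dcov}^2(Y,X_S)\ge1/16$. Since $\sigma_S\le2\sqrt r$, we get $\omega_S\ge1/(32\sqrt r)$.

Finally, we smooth the covariates so that $\syx$ is well defined. Let $\nu_1,\ldots,\nu_p$ be independent of each other and of the signs, with a common positive density on $(-1,1)$. Multiply $X_1,X_2$ by $|\nu_1|,|\nu_2|$, and each other $X_j$ by $\nu_j$. Now $X$ has a positive density on the open cube, $Y={\rm sign}(X_1X_2)$, and $\A=\{1,2\}$. The independence statements are unchanged. DC is continuous under $L^2$ perturbations, so if the $\nu_j$ are sufficiently concentrated near $1$, then (C1$^*$) holds and $\omega_S\ge1/(40\sqrt r)\ge2\delta$ for every $S$ meeting $\A$.\qed

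\end{document}
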